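# Near-optimal dynamical typicality at all times for interactions with a Gaussian unitary component

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a quantum system coupled to a finite environment by a random interaction, Ithier and Benaych-Georges bounded the variance of the reduced density matrix by a quantity growing like $t^2$. For an interaction from the Gaussian Unitary Ensemble (GUE), we prove the time-independent bound $Cd_S\ln^4N/n$. Here $d_S$ and $N$ are the dimensions of the system and of the total space, and $n$ is an explicit count of the levels over which the interaction spreads the initial state. The uncoupled Hamiltonian, the initial state and the coupling strength are arbitrary, and examples attain the bound up to the logarithmic factor. In the same setting we control the whole trajectory of a single realization, up to times exponential in $n/(d_S\ln^4N)$. The variance bound extends to the sum of a GUE matrix and an independent matrix obeying a Poincaré inequality. With an $N^\varepsilon$ loss, it also holds for a class of complex Wigner matrices with smooth entry distribution, if the uncoupled Hamiltonian is polynomially bounded.

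---

A small quantum system in contact with a large one usually relaxes in a way that ignores the details of the contact. Typicality theorems make this precise by drawing one ingredient at random, such as the global state [1,2] or the eigenbasis of the full Hamiltonian [3]. If only the interaction is random, the system and the environment can be prescribed. Lebowitz and Pastur proved self-averaging at fixed time in a model of this kind [4]. Ithier and Benaych-Georges [5] treated arbitrary systems, environments and initial states. They bounded the variance of the reduced density matrix by

$$\sigma_\varrho^2(t)\le \frac{4\sigma_w^2t^2}{d_E},\tag{1}$$

where $\sigma_w$ is the interaction strength and $d_E$ is the dimension of the environment. This gives no information once $\sigma_wt\gtrsim\sqrt{d_E}$, and they pointed out that they did not expect the growth in time to be physical.

Dabelow and Reimann [6] later argued that the variance is at most of the order of the inverse number of levels mixed by the perturbation. Their calculation covers many ensembles, but it assumes a nearly uniform level density and approximates the statistics of eigenvector overlaps. Erdős, Henheik, Reker and Riabov [7] proved a relaxation formula for Wigner perturbations of Hamiltonians with a regular density of states. Their random error has a constant depending on time and coupling. Results on eigenvectors and long-time averages are now available in great generality [8,9], but they control most times rather than each given time.

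In this paper we prove a bound of the form anticipated in [6], up to logarithms, for interactions containing a GUE term. It holds at every time and in every dimension, with no assumption on the spectrum. We also show that some spectral quantity has to appear, because (1) is sharp when the environment has a small isolated group of levels. For a pure GUE interaction we go beyond fixed times and bound the largest deviation along a trajectory.

*Model.*— Set $\hbar=1$. The system $S$ and the environment $E$ have dimensions $d_S$ and $d_E$, and $N=d_Sd_E\ge2$. The Hamiltonian is $H=H_0+W$, where $H_0$ is any deterministic Hermitian matrix. For a deterministic initial state $\varrho$ of $S+E$, put

$$\varrho_S(t)=\operatorname{Tr}_E\big(e^{-\mathrm itH}\varrho\,e^{\mathrm itH}\big),\qquad \sigma_\varrho^2(t)=\mathbb E\|\varrho_S(t)-\mathbb E\varrho_S(t)\|^2 .$$

We write $\|\cdot\|$ for the Hilbert–Schmidt norm and $\|\cdot\|_\infty$ for the operator norm. Constants $C$, including those implicit in $\lesssim$, are absolute unless stated otherwise.

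Let $(G_s)_{s\ge0}$ be standard Brownian motion on Hermitian matrices, so that $G_s$ is a GUE matrix with entries of variance $s$. Fix $\sigma>0$ and put $T=\sigma^2/N$. We consider

$$W=W'+G_T,\qquad \operatorname{Var}f(W')\le\Lambda T\,\mathbb E\|\nabla f(W')\|^2\quad\text{for all smooth } f,\tag{2}$$

where $W'$ is Hermitian and independent of $G$. The case $W'=0$, $\Lambda=0$ is a GUE interaction of strength $\sigma_w=\sigma$. The band and randomly rotated ensembles are handled in [5] through such a Poincaré inequality, and they may serve as $W'$.

For a Hermitian matrix $K$ with eigenvectors $\psi_k$, let $p(K)=\max_k\langle\psi_k|\varrho|\psi_k\rangle$, and let $\Delta(K)$ be the smallest level spacing. Define the effective number of levels $n_T(K)$ by

$$\frac1{n_T(K)}=\sup\left\{\frac{\operatorname{Tr}\varrho|K-z|^{-2}}{\operatorname{Tr}|K-z|^{-2}}\ :\ \operatorname{Im}z>0,\ \ T\operatorname{Tr}|K-z|^{-2}\le4\right\}.\tag{3}$$

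The ratio is a Lorentzian average of the level populations. It tends to $1/N$ as $z\to\infty$, so $1/p(K)\le n_T(K)\le N$.

One can estimate $n_T$ by counting. *If every populated level $a$ has at least $m$ levels within distance $R=\sqrt{mT}/4$, then $n_T(K)\ge m/4$.* Indeed, any admissible $z$ satisfies $4/T\ge\operatorname{Tr}|K-z|^{-2}\ge m/(|a-z|+R)^2$. This forces $|a-z|\ge R$, and hence $\operatorname{Tr}|K-z|^{-2}\ge m/(4|a-z|^2)$.

*Concentration of measure.*— Fix an observable $A$ of $S+E$ with $\|A\|_\infty\le1$, and set

$$F(H)=\operatorname{Tr}\big(Ae^{-\mathrm itH}\varrho\,e^{\mathrm itH}\big),\qquad \Phi_s(K)=\mathbb EF(K+G_s).$$

The factor $t^2$ in (1) comes from the gradient of $F$. We reveal the Gaussian term gradually, so that only the averaged functions $\Phi_s$ are differentiated. With $K_r=H_0+W'+G_r$, the process $\Phi_{T-r}(K_r)$ is a martingale, and Itô's formula gives

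$$\operatorname{Var}F(H)=\operatorname{Var}\Phi_T(K_0)+\int_0^T\mathbb E\|\nabla\Phi_s(K_{T-s})\|^2\,ds.\tag{4}$$

Our main estimate is proved in Secs. 1–3 of the Supplementary Material. For every $K$ with simple spectrum, and with $\kappa=st^2$,

$$s\|\nabla\Phi_s(K)\|^2\le C\,p(K)\ln^2N\left[\min(\kappa,\kappa^{-1/2})+\min\Big(1,\frac{N^4s}{\Delta(K)^2}\Big)\right].\tag{5}$$

Time enters only through the first term in the bracket, whose integral against $ds/s$ is bounded independently of $t$. In Sec. 4 we show that, for deterministic $K$ and $T/2\le r\le T$,

$$\mathbb P\Big(p(K+G_r)>\frac{C\ln N}{n_T(K)}\Big)\le CN^{-10},\qquad \mathbb E\,\Delta(K+G_r)^{-2}\le\frac{2N^2}{T}.\tag{6}$$

*Main results.*—

**Theorem 1.** *For every $H_0$, every $\varrho$ and every interaction of the form (2),*

$$\sup_{t\in\mathbb R}\sigma_\varrho^2(t)\le C(1+\Lambda)\,d_S\ln^4N\ \mathbb E\frac1{n_T(H_0+W')}.\tag{7}$$

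*The same bound without $d_S$ holds for $\operatorname{Var}F(H)$, for every observable with $\|A\|_\infty\le1$.*

*Proof.* By (6), the number $\bar p=C\ln N\,\mathbb E[1/n_T(K_0)]\ge1/N$ bounds $\mathbb Ep(K_r)$ for $T/2\le r\le T$. For $s\le T/2$, (5) and (6) give

$$\mathbb E\|\nabla\Phi_s(K_{T-s})\|^2\lesssim\frac{\bar p\ln^2N}{s}\Big[\min(\kappa,\kappa^{-1/2})+\min(1,N^7s/T)\Big].$$

The integral over $0<s\le T/2$ is $\lesssim\bar p\ln^3N$. For $s\ge T/2$, the gradient $\nabla\Phi_s(K_{T-s})$ is a conditional expectation of $\nabla\Phi_{T/2}(K_{T/2})$, so its mean square is $\lesssim\bar p\ln^2N/T$. This bounds the rest of the integral in (4) and, by (2), the first term.

Finally, expand $\varrho_S$ in an orthogonal basis of $d_S^2$ unitaries, and split each unitary into Hermitian and anti-Hermitian parts. This writes $\|\varrho_S-\mathbb E\varrho_S\|^2$ as $d_S^{-1}$ times a sum of $2d_S^2$ terms $(F-\mathbb EF)^2$. ∎

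As an example, take a GUE interaction and $D>0$. Suppose that each populated level of $H_0$ has at least $DNR$ levels within distance $R=D\sigma^2/16$. This is a lower bound on the density of states at the golden rule scale. The counting criterion gives

$$\sup_t\sigma_\varrho^2(t)\le\frac{C\ln^4N}{D^2\sigma^2\,d_E}.\tag{8}$$

Up to logarithms, this is (1) with $t$ frozen at the golden rule time $1/(D\sigma^2)$.

A variance bound allows the exceptional interactions to change with $t$. The next result uses one exceptional set for a whole time interval.

**Theorem 2.** *Let $W=G_T$, with $H_0$ and $\varrho$ arbitrary. For every $t_*>0$, with probability at least $1-C/N$,*

$$\sup_{|t|\le t_*}\|\varrho_S(t)-\mathbb E\varrho_S(t)\|^2\le\frac{Cd_S\ln^4N}{n_T(H_0)}\,\ln\!\big(N+t_*(\|H_0\|_\infty+\sigma)\big).\tag{9}$$

The Gaussian term can be dispensed with for smooth Wigner matrices.

**Theorem 3.** *Let $h$ be a smooth positive probability density on $\mathbb R$ with mean $0$ and variance $1$. Assume that it satisfies a Poincaré inequality and that $|h^{(k)}(x)|\le C_k(1+|x|)^{C_k}h(x)$ for all $k$. Let $W_{ii}$, $\sqrt2\operatorname{Re}W_{ij}$ and $\sqrt2\operatorname{Im}W_{ij}$ $(i<j)$ be independent copies of $\sqrt T\chi$, where $\chi$ has density $h$. If $\|H_0\|_\infty\le\sigma N^b$, then for every $\varrho$ and $\varepsilon>0$,*

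$$\sup_t\sigma_\varrho^2(t)\le C_{\varepsilon,b,h}\,N^\varepsilon\,\frac{d_S}{n_T(H_0)}.$$

*Optimality.*— The following examples have $m$ degenerate environment levels, far from all the others.

**Theorem 4.** *Let $W=G_T$, $d_S\ge2$ and $1\le m\le d_E$. There are a Hamiltonian $H_0=1\otimes H_E$ and a pure product state such that $n_T(H_0)\ge d_Sm$ and*

$$\sigma_\varrho^2(t)\ge\frac1{200\,m}\qquad\text{at}\qquad t^2=\frac{d_E}{24\,m\sigma^2}.$$

Thus (7) is attained up to $C\ln^4N$. At the same time, the right side of (1) equals $1/(6m)$, so the factor $t^2$ cannot be improved without reference to the spectrum.

Consider now (9) with $d_S$ fixed and $n_T$ of order $N$. The deviation is small up to times $\exp[o(N/\ln^4N)]$, in units of $(\|H_0\|_\infty+\sigma)^{-1}$. Conversely, fix $t_1>0$ and an accuracy $\epsilon$. By Dirichlet's approximation theorem, every realization satisfies $\|e^{-\mathrm itH}-1\|_\infty\le\epsilon$ at some time in $[t_1,t_1e^{C_\epsilon N}]$. If the mean state stays a fixed distance from $\varrho_S(0)$ after $t_1$, the exponent of our horizon is therefore optimal up to logarithms.

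*Discussion and summary.*— For GUE interactions, the fluctuations at all times are controlled by the number of levels over which the initial state is spread. When this number is large compared with $d_S\ln^4N$, the averaging procedure of [5] is justified at any given time, including times beyond the inverse level spacing. Our proof uses an exact formula specific to complex Hermitian matrices. It does not cover real symmetric interactions, band profiles with zeros, or randomly rotated matrices, unless a GUE term is added. We do not know whether the logarithms can be removed.

---

## Supplementary Material

In Secs. 1–3, $K=\operatorname{diag}(a_1,\dots,a_N)$ has simple spectrum, $G=G_s$, $H=K+G$ and $Y=e^{-\mathrm itH}$. We take $t>0$, replacing $K$ by $-K$ if necessary. Write $p_i=\varrho_{ii}$, $p=p(K)\ge1/N$ and $\Delta=\Delta(K)$. The diagonal and off-diagonal parts of a matrix $B$ are $B^d$ and $B^o$. Since $\varrho$ is a state,

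$$\sum_ip_i^2\le p,\qquad|\varrho_{ij}|^2\le p_ip_j,\qquad|(\varrho B)_{lk}|^2\le p\,(B^\dagger\varrho B)_{kk}.\tag{S1}$$

### 1. Upper bound on the gradient: off-diagonal directions and short times

The law of $G$ is invariant under conjugation by $\operatorname{diag}(e^{\mathrm i\vartheta_k})$. This conjugation multiplies the terms of $F=\sum A_{ba}Y_{ai}\varrho_{ij}\bar Y_{bj}$ by $e^{\mathrm i(\vartheta_a-\vartheta_i-\vartheta_b+\vartheta_j)}$. For $k\ne l$, the terms multiplied by $e^{\mathrm i(\vartheta_k-\vartheta_l)}$ add up to

$$F_{kl}=Y_{kl}(\varrho^oY^{d\dagger}A^o)_{lk}+\bar Y_{lk}(A^oY^d\varrho^o)_{lk}+A_{lk}(Y\varrho^dY^\dagger)_{kl}+\varrho_{lk}(Y^\dagger A^dY)_{kl}.$$

Put $B=Y^{d\dagger}A^o$, so that $\|B\|_\infty\le2$. By (S1), the squared modulus of the first term is $\lesssim|Y_{kl}|^2[p(B^\dagger\varrho B)_{kk}+p_l^2]$, which sums to $O(p)$. The second term is the conjugate of the first with $k$ and $l$ exchanged. The squared moduli of the third sum to at most $\|\varrho^d\|^2\le p$, and those of the fourth to at most $p\sum_kp_k=p$. Hence $\sum_{k\ne l}|F_{kl}|^2\lesssim p$.

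Gaussian integration by parts and phase invariance give $s\,\partial\Phi_s/\partial K_{kl}=\mathbb E[G_{lk}F_{kl}]$. By Cauchy–Schwarz, $s\|(\nabla\Phi_s)^o\|^2\lesssim p$.

For a second bound, write an off-diagonal Hermitian $X$ as $[\Theta,K]$, with $\Theta$ anti-Hermitian and $\|\Theta\|\le\|X\|/\Delta$. By unitary invariance of $G$, conjugating $K$ amounts to conjugating $Y$. The derivative of $\Phi_s$ along $X$ is thus at most $4\|\Theta\|$. Together,

$$s\|(\nabla\Phi_s)^o\|^2\lesssim p\min(1,Ns/\Delta^2).\tag{S2}$$

It remains to bound $\partial_\xi\Phi_s$, where $\partial_\xi=\sum_m\xi_m\partial/\partial a_m$ and $\xi$ is a real unit vector. Define

$$\alpha_{ij}(t)=\mathbb EY_{ii}\bar Y_{jj},\qquad\pi_{ij}(t)=\mathbb E|Y_{ij}|^2.$$

Phase invariance and unitarity give

$$\Phi_s(K)=\sum_jp_jA_{jj}+\sum_{i\ne j}\Big[\alpha_{ij}\varrho_{ij}A_{ji}+\pi_{ij}p_j(A_{ii}-A_{jj})\Big].\tag{S3}$$

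If $D$ is a diagonal matrix depending on the levels, with $\|D\|_\infty\lesssim1$, then (S1) yields

$$|\partial_\xi\operatorname{Tr}(A^oD\varrho D^\dagger)|\lesssim\sqrt p\,\|\partial_\xi D\|.\tag{S4}$$

Duhamel's formula gives $\|\partial_\xi Y\|\le t$. Apply (S4) with $D=Y^d$ to the $\alpha$ terms, and Cauchy–Schwarz to the $\pi$ terms. We obtain $s|\partial_\xi\Phi_s|^2\lesssim\kappa p$. With (S2), this proves (5) for $\kappa\le4$.

### 2. Integral representation of the averaged evolution

Multiply $(a_i-a_j)Y_{ij}=[Y,G]_{ij}$ by $\bar Y_{ij}$ and integrate by parts. The two terms in which the derivative falls on $Y$ cancel. The other two give

$$(a_i-a_j)\,\pi_{ij}(t)=\mathrm is\int_0^t[\alpha_{ij}(t')-\alpha_{ji}(t')]\,dt'.\tag{S5}$$

So it is enough to represent $\alpha_{ij}$ for $i\ne j$.

**The two-trace formula.** For nonzero complex $\tau_1,\tau_2$, let $Y_r=e^{\tau_rH}$. Introduce $\zeta_{1,2}=x_1\pm s\tau_1/2$ and $\zeta_{3,4}=x_2\pm s\tau_2/2$, with signs $(\epsilon_b)=(+,-,+,-)$, and set

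$$\Omega=\prod_{b=1}^4\big[e^{\zeta_b^2/2s}\det(\zeta_b-K)\big]^{\epsilon_b},\qquad
\mathcal C=\frac{s^2(\zeta_1-\zeta_3)(\zeta_2-\zeta_4)}{(\zeta_1-\zeta_2)^2(\zeta_3-\zeta_4)^2(\zeta_1-\zeta_4)(\zeta_2-\zeta_3)}.$$

Write $\langle g\rangle=(2\pi\mathrm i)^{-2}\oint\!\!\oint\Omega\,\mathcal C\,g\,dx_1dx_2$. Both contours are large circles, and the $x_2$ circle is much larger than the $x_1$ circle. The formula of Brézin and Hikami [10] then reads

$$\langle1\rangle=\frac{\mathbb E[\operatorname{Tr}Y_1\operatorname{Tr}Y_2]}{\tau_1\tau_2}.\tag{S6}$$

We recall why it holds in this form. Let $V$ be the Vandermonde determinant, and let $\lambda_k$ be independent Gaussians of mean $a_k$ and variance $s$. By the Harish-Chandra–Itzykson–Zuber formula, a symmetric function $\Psi$ of the eigenvalues of $H$ has mean $\mathbb E[V(\lambda)\Psi(\lambda)]/V(a)$. Since $V$ is harmonic, $\mathbb E[V(\lambda)e^{c\cdot\lambda}]=e^{c\cdot a+sc\cdot c/2}V(a+sc)$. Take $c_m=\tau_1\delta_{mk}+\tau_2\delta_{ml}$. The resulting term in (S6) is the residue at $\zeta_2=a_k$, followed by the residue at $\zeta_4=a_l+s\tau_1\delta_{kl}$.

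**An integration by parts.** Define the functions

$$L_1(a)=\frac1{\zeta_1-a}-\frac1{\zeta_2-a},\quad L_2(a)=\frac1{\zeta_3-a}-\frac1{\zeta_4-a},\quad\ell=L_1+L_2,\quad P=L_1L_2.$$

An extra subscript $j$ means evaluation at $a_j$, and square brackets denote divided differences. Let $\nabla_{ab}=\partial/\partial K_{ba}$, $\partial_r=\partial/\partial\tau_r$ and $\mathcal D=\partial_1-\partial_2$. With $e_b=(\zeta_b-a_j)^{-1}$, put

$$\mathcal N_j=a_j\nabla_{jj}+s\sum_c\nabla_{jc}\nabla_{cj},\qquad\mathcal V_j=\sum_be_b\frac\partial{\partial\zeta_b}.$$

At diagonal $K$, Gaussian integration by parts gives $\mathcal N_j\mathbb E\Psi(H)=\mathbb E\sum_cH_{jc}\nabla_{cj}\Psi(H)$.

We have $\nabla\Omega=-\ell(K)\Omega$ and $\mathcal V_j\ln(\zeta_b-\zeta_{b'})=-e_be_{b'}$. Direct differentiation therefore gives

$$\Omega^{-1}\mathcal N_j\Omega=s\ell_j^2-a_j\ell_j-s\sum_c\ell[a_c,a_j]=s\ell_j^2-s\mathcal V_j\ln\Omega,$$

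$$\mathcal V_j\ln\mathcal C-\sum_be_b^2=P_j-\ell_j^2.$$

Now integrate $s\sum_b\partial_{\zeta_b}(e_b\Omega\,\mathcal Cg)$ over the contours. Up to a total derivative in $x_r$, the operator $s\partial_{\zeta_b}$ equals $\epsilon_b\partial_r$, where $r$ labels the pair containing $b$. Hence

$$\langle g\,\Omega^{-1}\mathcal N_j\Omega\rangle=-\partial_1\langle gL_{1j}\rangle-\partial_2\langle gL_{2j}\rangle+s\langle gP_j+\mathcal V_jg\rangle.\tag{S7}$$

**Removing the first trace.** Let $U_1=\mathbb E[Y_1\operatorname{Tr}Y_2]/\tau_2$, and define $U_2$ symmetrically. Applying $\nabla_{jj}$ and $\mathcal N_j$ to (S6) gives

$$(U_1+U_2)_{jj}=-\langle\ell_j\rangle,\qquad(\partial_1U_1+\partial_2U_2)_{jj}=-\partial_1\langle L_{1j}\rangle-\partial_2\langle L_{2j}\rangle+s\langle P_j\rangle.$$

The matrix $U_1$ is diagonal by phase invariance. Eliminating $U_2$, we find

$$\mathcal DU_1=-\mathcal D\langle L_1(K)\rangle+s\langle P(K)\rangle.\tag{S8}$$

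By unitary covariance, this also holds for nondiagonal Hermitian $K$.

**Removing the second trace.** Let $i\ne j$ and $\mathcal B=\partial_1\nabla_{jj}-\mathcal N_j$. In $\mathcal B(U_1)_{ii}$, the terms where the matrix derivative falls on $Y_1$ cancel, because

$$\partial_1\nabla_{jj}(Y_1)_{ii}=\int_0^{\tau_1}(e^{vH})_{ij}(He^{(\tau_1-v)H})_{ji}\,dv=\sum_cH_{jc}\nabla_{cj}(Y_1)_{ii}.$$

Thus $\mathcal B(U_1)_{ii}=\mathcal D\,\mathbb E[(Y_1)_{ii}(Y_2)_{jj}]$.

Let $\phi$ be $L_1$ or $P$. At diagonal $K$ we have $\nabla_{jc}\phi(K)_{ii}=\nabla_{cj}\phi(K)_{ii}=0$ and $\sum_c\nabla_{jc}\nabla_{cj}\phi(K)_{ii}=\phi[a_i,a_j,a_i]$. So (S7) gives

$$\mathcal B\langle\phi(K)_{ii}\rangle=-\mathcal D\langle\phi_iL_{2j}\rangle-s\big\langle\phi_iP_j+\mathcal V_j\phi_i+\phi[a_i,a_j,a_i]\big\rangle.$$

Since $\mathcal V_jL_{ri}=-L_r[a_i,a_j,a_i]$, the last two terms cancel for $\phi=L_1$. For $\phi=P$, the Leibniz rule for divided differences shows that they add up to $L_1[a_i,a_j]L_2[a_i,a_j]$.

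Apply $\mathcal B$ to (S8) and set $(\tau_1,\tau_2)=(-\mathrm it,\mathrm it)$, so that $\mathcal D=\mathrm i\,d/dt$. With primes denoting time derivatives,

$$\alpha_{ij}''=\langle g_0\rangle''-\mathrm is\langle g_1\rangle'+s^2\langle g_2\rangle,\tag{S9}$$

where

$$g_0=L_{1i}L_{2j},\qquad g_1=L_{1i}P_j-P_iL_{2j},\qquad g_2=P_iP_j+L_1[a_i,a_j]L_2[a_i,a_j].$$

### 3. Upper bound on the gradient: diagonal directions at long times

Assume $\kappa\ge4$. For an array $b=(b_{ij})_{i\ne j}$, define

$$\hat b_{ij}=\frac{b_{ij}-b_{ji}}{a_i-a_j},\qquad\|b\|_\xi=\sqrt{s/p}\,\sum_{i\ne j}(p_i+p_j)|\partial_\xi b_{ij}|.$$

We estimate the arrays $J_q=(st)^q\langle g_q\rangle$ for $q=0,1,2$, and $I_q=(st)^{q+1}\langle\hat g_q\rangle$ for $q=0,1$. These arrays and their seminorms do not depend on the unit of energy. At a given $t$ we may therefore choose units in which $st=2$, so that $t=\kappa/2$ and $s=4/\kappa$.

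**Moving the contours.** Write $(x,y)=(x_1,x_2)$, $Q_i(x)=(x-a_i)^2+1$ and $\mathcal Q=Q_i(x)Q_j(x)Q_i(y)Q_j(y)$. Then

$$\Omega=\frac{u(x)}{u(y)},\quad u(x)=e^{-\mathrm itx}\prod_k\frac{x-a_k-\mathrm i}{x-a_k+\mathrm i},\quad L_{1i}=\frac{2\mathrm i}{Q_i(x)},\quad L_{2i}=\frac{-2\mathrm i}{Q_i(y)}.$$

Substitution gives $\hat g_2=0$ and

$$\begin{aligned}
\mathcal Qg_0&=4Q_j(x)Q_i(y),\qquad\mathcal Qg_1=8\mathrm i\,[Q_j(x)+Q_i(y)],\qquad\mathcal Q\hat g_1=16\mathrm i(x-y),\\
\mathcal Qg_2&=16+4(2x-a_i-a_j)(2y-a_i-a_j),\\
\mathcal Q\hat g_0&=4(x-y)\,[2-(x-a_i)(y-a_j)-(x-a_j)(y-a_i)].
\end{aligned}\tag{S10}$$

For each of these five functions $g$, we claim that

$$\langle g\rangle=\frac1{\pi^2\kappa^2}\int_{\mathbb R+\mathrm i/t}\!dx\int_{\mathbb R-\mathrm i/t}\!dy\ \frac{u(x)}{u(y)}\Big[\frac14+\frac1{(x-y)^2}\Big]g.\tag{S11}$$

Each $g$ decays at least quadratically in each variable. The product $\Omega g$ has no poles for $\operatorname{Im}x>0$ or for $\operatorname{Im}y<0$. First open the $y$ circle into a horizontal line far below all singularities. Then open the $x$ circle into $\mathbb R+\mathrm i/t$, traversed from right to left. This crosses the pole $x=y$. Its residue is a rational function of $y$ that is $O(|y|^{-2})$ and has all its poles above the $y$ line, so it integrates to zero. Raising the $y$ line gives (S11).

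**Pointwise bounds.** On the new contours put

$$v_i=[1+(\operatorname{Re}x-a_i)^2]^{-1/2},\qquad w_i=[1+(\operatorname{Re}y-a_i)^2]^{-1/2},$$

and $\mu_x=\sum v_i^2$, $\mu_y=\sum w_i^2$, $\nu=\mu_x+\mu_y$. Since $1/t\le1/2$, the quantities $|Q_i(x)|^{-1}$ and $v_i^2$ are comparable, and likewise for $y$. Also,

$$|u(x)|^2=e^2\prod_k\Big(1-\frac{4/t}{(\operatorname{Re}x-a_k)^2+(1+1/t)^2}\Big)\le e^{2-2\mu_x/\kappa}.$$

The same computation applies to $1/u(y)$, so $|\Omega|\lesssim e^{-\nu/\kappa}$. This weight suppresses the regions where many levels accumulate, and it is the reason why no assumption on the spectrum is needed.

Define

$$\begin{aligned}
E_{ij}&=v_i^2w_j^2+v_j^2w_i^2,\\
S_{ij}&=(1+|x-y|)\,(v_i^2w_i\,v_jw_j^2+v_iw_i^2\,v_j^2w_j),\\
S'_{ij}&=v_i^2w_i^2(v_j^2+w_j^2)+(v_i^2+w_i^2)v_j^2w_j^2.
\end{aligned}$$

The triangle inequality gives

$$(1+|x-y|)\,v_jw_j\lesssim v_j+w_j,\tag{S12}$$

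and hence $S+S'\lesssim E$. By (S10), $g_0$ and its derivatives in $a_i,a_j$ are $\lesssim E_{ij}$. The other four functions and their derivatives are $\lesssim S_{ij}+S'_{ij}$. Moreover, $\partial\Omega/\partial a_m=-\ell_m\Omega$, where

$$|\ell_m|\lesssim\min(1,|x-y|)\,(v_m^2+w_m^2),\qquad\min(1,|x-y|)\ge4/\kappa.$$

We first record crude bounds. Since $\iint E_{ij}(1+|x-y|^{-2})\lesssim\kappa$, each $\langle g\rangle$ and each of its first derivatives in the levels is $O(1/\kappa)$, uniformly in $K$. For $\hat g_0$ and $\hat g_1$ there is an additional factor $1/|a_i-a_j|$. This follows from the definition of $\hat g$ if $|a_i-a_j|\ge1$, and is automatic otherwise. Summing over the indices and restoring units,

$$\|I_0\|_\xi+\|I_1\|_\xi\lesssim\kappa^{-1}N^2\sqrt s/\Delta.\tag{S13}$$

**The factorized term.** The part of $J_0$ coming from the constant $1/4$ in (S11) is $f_i\bar f_j$, where $f_i=(\pi\kappa)^{-1}\int u(x)Q_i(x)^{-1}dx$. We have $|f_i|\lesssim1$ and

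$$|\partial f_i/\partial a_m|\lesssim\kappa^{-1}\int e^{-\mu_x/\kappa}\,v_i^2(v_m^2+\delta_{im})\,dx.$$

The right side is a symmetric matrix with bounded row sums, so $\|\partial_\xi f\|\lesssim1$. By (S4),

$$\sqrt s\,\Big|\partial_\xi\sum_{i\ne j}f_i\bar f_j\varrho_{ij}A_{ji}\Big|\lesssim\sqrt{p/\kappa}.\tag{S14}$$

**The other terms.** Let $b$ be any of $J_0-f\bar f$, $J_1$, $J_2$, $I_0$, $I_1$. The pointwise bounds give $\sqrt s\,|\partial b_{ij}/\partial a_m|\lesssim\kappa^{-5/2}R_{ijm}$, where

$$R_{ijm}=\iint e^{-\nu/\kappa}\big[v_m^2+w_m^2+\kappa(\delta_{im}+\delta_{jm})\big]\mathcal K_{ij}\,dx\,dy,$$

$$\mathcal K_{ij}=S_{ij}+S'_{ij}+E_{ij}\frac{\min(1,|x-y|)}{|x-y|^2}.$$

The kernel $\mathcal K$ is symmetric in $i,j$ and in $\operatorname{Re}x,\operatorname{Re}y$. We claim that

$$\sup_i\sum_j\iint e^{-\nu/2\kappa}\mathcal K_{ij}\lesssim\kappa\ln(N\kappa),\qquad\sup_x\sum_{i,j}\int e^{-\nu/2\kappa}\mathcal K_{ij}\,dy\lesssim\kappa^2\ln(N\kappa).\tag{S15}$$

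In checking this, we use the exponential weight to replace powers of $\nu$ by powers of $\kappa$.

- *The $E$ term.* We have $\sum_jE_{ij}\le\nu(v_i^2+w_i^2)$ and $\sum_{i,j}E_{ij}\le\nu^2$. The factor $\min(1,|x-y|)/|x-y|^2$ has integral $O(\ln\kappa)$ in either variable, and $\int v_i^2dx=\pi$.

- *The $S'$ term.* Put $Z=\sum_jv_j^2w_j^2$. Then $\sum_jS'_{ij}=\nu v_i^2w_i^2+(v_i^2+w_i^2)Z$ and $\sum_{i,j}S'_{ij}=2\nu Z$. Both bounds follow from $\int Z\,dy=\pi\mu_x$ and $\int Z\,dx=\pi\mu_y$.

- *The $S$ term.* By (S12), $(1+|x-y|)\sum_jv_jw_j^2\lesssim\sqrt{\nu\mu_y}$. Hence
$$\sum_jS_{ij}\lesssim v_i^2w_i\sqrt{\nu\mu_y}+v_iw_i^2\sqrt{\nu\mu_x},\qquad\sum_{i,j}S_{ij}\lesssim\frac{\nu\sqrt{\mu_x\mu_y}}{1+|x-y|}.$$
It remains to see that $\int\min(1,\sqrt{\mu_y})(1+|y-c|)^{-1}dy\lesssim\ln N$ for real $c$. This is clear on $|y-c|\le N$. Outside that range, use Cauchy–Schwarz and $\int\mu_y\,dy=\pi N$.

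By (S15), the matrix $\sum_jR_{ijm}$, indexed by $(i,m)$, has row and column sums $\lesssim\kappa^2\ln(N\kappa)$. Schur's test and $\sum p_i^2\le p$ give

$$\|b\|_\xi\lesssim\kappa^{-1/2}\ln(N\kappa)\lesssim\kappa^{-1/4}\ln N.\tag{S16}$$

**Integration in time.** We return to fixed units. Differences of distinct eigenvalues of $H$ have densities. By the Riemann–Lebesgue lemma, both $\alpha_{ij}(t)$ and $\pi_{ij}(t)$ therefore tend to

$$\pi_{ij}(\infty)=\mathbb E\sum_k|\psi_k(i)|^2|\psi_k(j)|^2,$$

where $\psi_k$ are the eigenvectors of $H$. Since $J_q=O(1/\kappa)$, we may integrate (S9) from infinity. Using (S5) as well,

$$\alpha(t)=\pi(\infty)+J_0(t)+\int_t^\infty\Big[\mathrm iJ_1(t')+\Big(1-\frac t{t'}\Big)J_2(t')\Big]\frac{dt'}{t'},\tag{S17}$$

$$t\,\pi'(t)=\mathrm iI_0(t)-\int_t^\infty\frac t{t'}\,I_1(t')\,\frac{dt'}{t'}.\tag{S18}$$

The crude uniform bounds justify differentiation in the levels, also in the limit $t\to\infty$.

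At $t_0=2/\sqrt s$, the bound $\|\partial_\xi Y\|\le t_0$ gives

$$\|\pi(t_0)\|_\xi\lesssim\Big[p^{-1}\sum_{i\ne j}(p_i+p_j)^2\pi_{ij}(t_0)\Big]^{1/2}\lesssim\min(1,N\sqrt s/\Delta).$$

Here we used that $\pi$ is doubly stochastic and that $\sum_{i\ne j}\pi_{ij}\le\mathbb E\|[Y,G]\|^2/\Delta^2\le4N^2s/\Delta^2$. Integrate (S18) against $dt/t$, starting from $t_0$. By (S13) and (S16),

$$\sup_{t_0\le t\le\infty}\|\pi(t)\|_\xi\lesssim\min(\ln N,\,N^2\sqrt s/\Delta).$$

Then (S16) and (S17) bound $\|\alpha-f\bar f\|_\xi$ by the same quantity plus $C\kappa^{-1/4}\ln N$. The coefficients of $\alpha_{ij}$ and $\pi_{ij}$ in (S3) are $O(p_i+p_j)$. Adding (S14), we conclude that

$$\sqrt s\,|\partial_\xi\Phi_s|\lesssim\sqrt p\,\ln N\,\big[\kappa^{-1/4}+\min(1,N^2\sqrt s/\Delta)\big].$$

Together with (S2), this completes the proof of (5). ∎

### 4. Level spacings and populations after a Gaussian perturbation

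**Spacings.** Given the eigenvectors $U$, the eigenvalues of $K+G_r$ have density proportional to $V(\lambda)^2\exp(-\|U\operatorname{diag}(\lambda)U^\dagger-K\|^2/2r)$. Put

$$m_k=\sum_{l\ne k}(\lambda_k-\lambda_l)^{-1},\qquad M=\sum_{k\ne l}(\lambda_k-\lambda_l)^{-2}.$$

Then $\sum m_k^2=M=-\sum\partial m_k/\partial\lambda_k$, and $\mathbb EM<\infty$ because of the factor $V^2$. Integration by parts along the vector field $(m_k)$ gives

$$\mathbb EM=r^{-1}\,\mathbb E\sum_km_k(U^\dagger G_rU)_{kk}\le r^{-1}(\mathbb EM)^{1/2}(N^2r)^{1/2}.$$

So $\mathbb EM\le N^2/r$, which proves the second part of (6).

**Populations.** We use the method of random characteristics of von Soosten and Warzel [11]. A bound of the same type with an $N^\varepsilon$ loss follows from [9]. Let $r_1\in[T/2,T]$ be the final time, and set $\beta=1024\ln N$. We may assume $6\beta<N$, since otherwise the claim follows from $n_T\le N$.

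Let $\mathcal R_r=(K+G_r-z_r)^{-1}$, where $\dot z_r=-\operatorname{Tr}\mathcal R_r$ and $z_0$ is deterministic. Itô's formula gives $d\mathcal R=-\mathcal R\,dG\,\mathcal R$. Put

$$\eta_r=\operatorname{Im}z_r,\qquad S_r=\operatorname{Im}\operatorname{Tr}\mathcal R_r=-\dot\eta_r,\qquad X_r=\operatorname{Im}\operatorname{Tr}\varrho\mathcal R_r.$$

Then $\eta_rS_r\le N$. The local martingale $X$ has quadratic variation rate at most $\|\mathcal R\varrho\mathcal R\|^2\le(X/\eta)^2$. Likewise, that of $S$ is at most $(S/\eta)^2$.

Consider starting points with $\eta_0S_0\ge\beta$. Stop when $r=r_1$, when $\eta_r=\beta/S_0$, or when one of $S_r/S_0$ and $X_r/X_0$ leaves $(1/2,2)$. In the last case call $z_0$ *bad*.

Up to the stopping time, both ratios have quadratic variation at most

$$4\int\frac{dr}{\eta_r^2}\le\frac8{S_0}\int\frac{-d\eta}{\eta^2}\le\frac8\beta.$$

If $\eta_0^2\ge4NT$, then $\eta_r^2\ge\eta_0^2-2NT\ge\eta_0^2/2$, and the quadratic variation is also at most $8T/\eta_0^2$. The exponential martingale inequality bounds the probability that $z_0$ is bad by $4e^{-\beta/64}$, and in the second case by $4e^{-\eta_0^2/64T}$.

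Since $\int S_0\,d\operatorname{Re}z_0=\pi N$, the starting points at height $\eta_0$ occupy a length at most $\pi N\eta_0$. The bad set thus has expected area $\lesssim N^2Te^{-\beta/64}$. With probability at least $1-CN^{-10}$, its area is smaller than $\pi T/(4N^4)$. We work on this event.

Running the flow backward from $z_{r_1}=w$ defines an injective holomorphic map $w\mapsto z_0(w)$ on the upper half-plane. The bound $|\operatorname{Tr}\mathcal R^2|\le S/\eta$ gives $|z_0'(w)|\ge\operatorname{Im}w/\operatorname{Im}z_0(w)$. The function $\varphi(w)=\operatorname{Im}\operatorname{Tr}(K-z_0(w))^{-1}$ is positive and harmonic.

Let $\lambda$ be any eigenvalue of $K+G_{r_1}$. As $\eta\to\infty$, we have $\eta\varphi(\lambda+\mathrm i\eta)\to N$. So there is a smallest $\eta\ge\sqrt T/N$ with $\eta\varphi(\lambda+\mathrm i\eta)\ge6\beta$. On the disc of radius $\eta/2$ about $\lambda+\mathrm i\eta$, Harnack's inequality keeps $\varphi$ within a factor $3$ of its central value. Hence $\operatorname{Im}w\,\varphi(w)\ge\beta$ and $|z_0'|\ge1/N$ on this disc. Its image has area at least $\pi T/(4N^4)$, so it contains a point $z_0(w)$ that is not bad.

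The flow from this point is not stopped before $r_1$, because $\operatorname{Im}w\ge\beta/S_0$. Therefore $X_{r_1}\le2X_0$ and $\eta_0\ge r_1S_0/2\ge TS_0/4$. The last inequality says that $z_0$ is admissible in (3), so $X_0/S_0\le1/n_T(K)$.

It also gives $S_0^2\le4N/T$. If $\eta=\sqrt T/N$, we would have $\beta\le\frac32\eta S_0\le3$, which is false. Hence $\eta\varphi(\lambda+\mathrm i\eta)=6\beta$ and $\eta S_0\le18\beta$. The population of the level $\lambda$ is thus at most

$$\frac{|w-\lambda|^2}{\operatorname{Im}w}X_{r_1}\le9\eta X_0\le\frac{162\,\beta}{n_T(K)}.$$

This proves the first part of (6). ∎

### 5. Whole trajectories: proof of Theorem 2

Let $J\ge\ln N$ be the last logarithm in (9), and let $n=n_T(H_0)$. We may assume $J\le N$, since otherwise (9) is trivial. The difference $F-\mathbb EF$ is the final value of a continuous martingale with quadratic variation $\int_0^T\|\nabla\Phi_s(K_{T-s})\|^2ds$. We bound this integral simultaneously for all $|t|\le t_*$ and all $\|A\|_\infty\le1$.

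Since $\|\nabla\Phi_s\|\le2t_*$, the range $s\le Te^{-3J}$ contributes at most $4/N$.

For $r\in[T/2,T]$, let $\mathcal E_r$ be the event that $p(K_r)>C\ln N/n$ or $\Delta(K_r)^{-2}>N^{12}/T$. By (6), $\mathbb P(\mathcal E_r)\lesssim N^{-10}$. Use (5) as in the proof of Theorem 1, with $p\le1$ on $\mathcal E_r$. The quadratic variation is then at most $C\ln^4N/n+CZ\ln^2N$, where

$$Z=\int_{Te^{-3J}}^{T/2}\mathbf 1_{\mathcal E_{T-s}}\frac{ds}s+\frac1T\int_0^{T/2}\mathbb P(\mathcal E_{T/2}\mid K_r)\,dr.$$

The variable $Z$ depends on neither $t$ nor $A$, and $\mathbb EZ\lesssim N^{-9}$. So, outside a single event of probability $C/N$, all these quadratic variations are at most $\Sigma=C\ln^4N/n$.

Take a grid in $[-t_*,t_*]$ of spacing $N^{-2}(\|H_0\|_\infty+\sigma)^{-1}$, and the $2d_S^2$ observables used for Theorem 1. There are $O(e^{5J})$ pairs. For each pair, the probability that the quadratic variation is at most $\Sigma$ and $(F-\mathbb EF)^2>12\Sigma J$ is at most $2e^{-6J}$. A union bound gives (9) on the grid.

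Finally, $|dF/dt|\le2\|H\|_\infty$, and $\|G_T\|\le N\sigma$ with probability at least $1-1/N$. Between grid points, $F-\mathbb EF$ therefore changes by $O(1/N)$. ∎

### 6. Smooth Wigner interactions: proof of Theorem 3

Constants here may depend on $\varepsilon$, $b$ and $h$, and we may take $N$ large. We use the reverse heat flow of [12].

Put $\theta=N^{-\varepsilon/3}$, and fix an integer $m\ge9/\varepsilon$. Let $\tilde h(x)=h(x)\omega(\theta^cx)$, where $0\le\omega\le1$ is a smooth compactly supported cutoff equal to $1$ near $0$. Define

$$h_\theta=h+\sum_{k=1}^{m-1}\frac{(-\theta/2)^k}{k!}\,\tilde h^{(2k)}.$$

For small fixed $c>0$, the derivative bounds give $h/2\le h_\theta\le2h$. Thus $h_\theta$ is a centred probability density of variance $1+O(\theta)$. It satisfies a Poincaré inequality uniformly in $N$, and all its moments are bounded uniformly in $N$.

The Poincaré inequality gives $h$ exponential tails, so $\|h-\tilde h\|_{L^1}\lesssim\theta^m$. Taylor's formula and the $L^1$ contractivity of the heat semigroup give

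$$\|e^{\theta\partial^2/2}h_\theta-h\|_{L^1}\lesssim\theta^m\|\tilde h^{(2m)}\|_{L^1}+\|h-\tilde h\|_{L^1}\lesssim N^{-3}.$$

Build $W'$ like $W$, with $h_\theta$ in place of $h$. The laws of $W$ and $W'+G_{\theta T}$ differ by $O(1/N)$ in total variation. This changes $\sigma_\varrho^2(t)$ by $O(1/N)$, uniformly in $t$. Apply Theorem 1 with $\theta T$ in place of $T$, with $\Lambda\lesssim1/\theta$, and with $1/n_{\theta T}\le p$. We get

$$\sup_t\sigma_\varrho^2(t)\lesssim d_S\,\theta^{-1}\ln^4N\ \mathbb E\,p(H_0+W')+1/N.$$

We now use the following consequence of Corollary 2.4 of [9]. Let $W'$ be a complex Wigner matrix with centred entries of variance $T'$, with $\mathbb E(W'_{ij})^2=0$ for $i\ne j$, and with all moments of the standardized entries bounded. Let $\|H_0\|_\infty/\sqrt{NT'}$ be polynomially bounded. Then for each eigenvector $\psi_k$ of $H_0+W'$ there is a random $z_k$ in the upper half-plane with $T'\operatorname{Tr}|H_0-z_k|^{-2}\le1$, such that for every deterministic vector $x$,

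$$|\langle\psi_k|x\rangle|^2\le N^{\varepsilon/3}\,\frac{\langle x|\,|H_0-z_k|^{-2}\,|x\rangle}{\operatorname{Tr}|H_0-z_k|^{-2}}$$

outside an event of probability smaller than any power of $1/N$. In the notation of [9], $(H_0-z_k)^{-1}$ is the solution $M$ of the Dyson equation (2.4) at the spectral parameter used in (2.10). The constraint on $z_k$ follows from the imaginary part of that equation.

Here $T'\ge T/4$, so $z_k$ is admissible in (3). Apply the estimate to the eigenvectors of $\varrho$ and take a union bound. This gives $\mathbb Ep(H_0+W')\lesssim N^{\varepsilon/3}/n_T(H_0)$, and the theorem follows. ∎

### 7. Lower bound: proof of Theorem 4

Let $H_E$ vanish on an $m$-dimensional subspace and equal $E$ on its complement. Let $\Pi$ project onto the kernel of $H_0=1\otimes H_E$, which has dimension $n=d_Sm$. Take a product vector $\psi=|0,0\rangle$ in this kernel as the initial state. Since $\operatorname{Tr}|H_0-z|^{-2}\ge n|z|^{-2}$, we have $n_T(H_0)\ge n$.

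As $E\to\infty$, the Schur complement formula shows that $e^{-\mathrm itH}\psi$ tends to $\phi=e^{-\mathrm itG'}\psi$. Here $G'=\Pi G_T\Pi$ is an $n\times n$ GUE matrix. By dominated convergence, it suffices to prove a lower bound $1/(192m)$ for this limit.

Put $q=1-|\langle\psi|\phi\rangle|^2$, and let $v$ be the variance of $G'$ in the state $\psi$. Expanding the cosine in the spectral representation of $q$ gives

$$t^2v-t^4\|G'^2\psi\|^2\le q\le t^2v,\qquad v^2\le\|G'^2\psi\|^2.$$

We have $\mathbb Ev=(n-1)T$ and $\mathbb E\|G'^2\psi\|^2=(2n^2+1)T^2$. At the stated time $t^2nT=1/24$, so

$$\mathbb E\,q(1-q)\ge\tfrac12t^2nT-6(t^2nT)^2=\frac1{96}.$$

Given $\langle\psi|\phi\rangle$, the component of $\phi$ orthogonal to $\psi$ is uniform on a sphere of radius $\sqrt q$ in $\mathbb C^{n-1}$. For $k\ne0$, the terms of $(\varrho_S)_{0k}=\sum_e\phi_{0e}\bar\phi_{ke}$ are therefore centred and uncorrelated. The term $e=0$ has mean square $\mathbb E\,q(1-q)/(n-1)$. Summing over $k\ne0$,

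$$\sigma_\varrho^2(t)\ge\frac{d_S-1}{96(n-1)}\ge\frac1{192\,m}.\qquad∎$$
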